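# Sharp Hardness Results for the Discrepancy of Set Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrepancy of a system of $M$ sets on $N$ elements is the minimum, over all $\pm1$ colorings of the elements, of the largest imbalance of a set. Charikar, Newman and Nikolov proved that for $M=O(N)$ it is NP-hard to tell discrepancy zero from discrepancy $\Omega(\sqrt N)$.

We determine how this gap grows with the number of sets, including its leading constant. For every $\varepsilon>0$ there is a $C$ such that, for any efficiently computable $M$ between $CN$ and a polynomial in $N$, it is NP-hard to tell discrepancy zero from discrepancy at least
$$(1-\varepsilon)\sqrt{\tfrac N2\ln\tfrac MN}.$$
The factor $1-\varepsilon$ cannot be replaced by $1+\varepsilon$. The reduction is deterministic, and its main ingredient is an explicit construction of asymptotically extremal set systems.

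We also strengthen the original theorem for linearly many sets. For $M=C(\varepsilon)N$, under randomized reductions, it is hard to tell discrepancy zero from the case that every coloring leaves all but a $2\varepsilon$ fraction of the sets with imbalance at least $\varepsilon\sqrt N/2$.

## 1 Introduction

Let $S_1,\dots,S_M$ be subsets of a ground set of size $N$. A coloring is a vector $x\in\{-1,1\}^N$, and the imbalance of a set $S$ is $|x(S)|$, where $x(S)=\sum_{i\in S}x_i$. The DISCREPANCY problem asks for a coloring that minimizes $\max_j|x(S_j)|$.

For $M\ge N$, Spencer [Spe85] proved that the optimum is $O(\sqrt{N\log(2M/N)})$. Bansal [Ban10] attained this bound in polynomial time for $M=O(N)$, and Lovett and Meka [LM15] did so for all $M$. Reis and Song [ReS26] recently improved the constant in the existential bound.

Charikar, Newman and Nikolov [CNN11] showed that for $M=O(N)$ it is NP-hard to tell discrepancy zero from discrepancy $\Omega(\sqrt N)$. Their result has been carried over to Weaver's problem [SZ22]. For general set systems it is the statement given in the recent account of Bansal and Nikolov [BN26, Theorem 7.1], and we know of no stronger one in the literature.

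That theorem leaves room for algorithms to exploit the promise of a perfect coloring. Such an algorithm might save a large constant factor over the worst-case bound. When $M/N$ grows, it might save the whole factor $\sqrt{\log(M/N)}$. We show that neither saving is possible once $M/N$ is large.

**Theorem 1 (Main Theorem).** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $M=M(N)$ be computable in time polynomial in $N$, with $CN\le M\le N^{O(1)}$. Given $M$ sets on $N$ elements, it is NP-hard, under deterministic many-one reductions, to distinguish discrepancy zero from discrepancy at least*
$$(1-\varepsilon)\sqrt{\tfrac N2\ln\tfrac MN}.$$

For example, the gap is $\Omega(\sqrt{N\log\log N})$ with $N\log N$ sets, and $(1-\varepsilon)\sqrt{(N\ln N)/2}$ with $N^2$ sets. The theorem is sharp. When $M/N$ is large, every set system has discrepancy at most $(1+\varepsilon)\sqrt{(N/2)\ln(M/N)}$, as we verify in Appendix A by a standard random walk argument. Our lower bound also extends to partial and fractional colorings (Theorem 2).

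An algorithm might instead give up on some of the sets and balance the others. In Section 5 we show that this is hard too, under randomized reductions and with $M/N$ a large constant. Up to an arbitrarily small error, every coloring of our hard instances leaves as many sets above each imbalance threshold as a random balanced coloring does. For $M=N$ we also obtain the optimal constant in the $\ell_2$ hardness theorem of [CNN11]. We do not determine the optimal constant for the maximum imbalance at any fixed ratio $M/N$.

The proofs build on several earlier ideas. From [CNN11] we take the plan of splitting constraints into families of disjoint sets and composing each family with a system of high discrepancy.

The closest precursor of our high discrepancy system is due to Rabani and Shpilka [RS10]. They constructed hitting sets for halfspaces, and covering codes of radius $n/2-c\sqrt{n\log n}$, whose size is optimal up to the exponent of the polynomial. Their construction offers a route to a gap of order $\sqrt{N\log N}$ when $M$ is a large polynomial. Theorem 1 requires the correct exponent, and sizes down to linear. Like them, we cut the coordinates into blocks and coordinate the blocks with an expander. A related use of Hadamard transforms appears in [Ind07].

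Our reduction from Label Cover encodes labels by linear functions, as in [GRSW16, BRS15], and uses the expander replacement of [PY91]. It yields a robust, bounded-occurrence version of the inapproximability of Euclidean norm maximization over polytopes [Bri02].

## 2 Preliminaries

We identify a set system with its $M\times N$ incidence matrix $A$, and we allow repeated rows. In the notation of [CNN11],
$$D_\infty(A)=\min_{x\in\{-1,1\}^N}\|Ax\|_\infty,\qquad D_2^2(A)=\min_{x\in\{-1,1\}^N}\|Ax\|_2^2 .$$
Accuracy parameters are taken to be rationals in $(0,1)$, and constants hidden by $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. By padding, we assume that input formulas are sufficiently large.

We prove Theorem 1 in the following stronger form.

**Theorem 2.** *For every $\varepsilon>0$ there are a constant $C$ and a deterministic algorithm that does the following. From a 3-CNF formula $\varphi$ of size $s$ it computes, in polynomial time, an integer $N$ with $s\le N\le s(\log s)^C$. Given any $M$ with $CN\le M\le2^{N/C}$, it then outputs, in time $M^{O_\varepsilon(1)}$, an $M\times N$ 0-1 matrix $A$ such that:*

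**(1)** *if $\varphi$ is satisfiable, then $D_\infty(A)=0$;*

**(2)** *if $\varphi$ is unsatisfiable, then for every $x\in[-1,1]^N$,*
$$\|Ax\|_\infty\ \ge\ \sqrt{\tfrac12\ln\tfrac MN}\,\bigl(\|x\|_2-\varepsilon\sqrt N\bigr).$$

Theorem 1 follows because a coloring has norm $\sqrt N$. Theorem 2 also covers superpolynomially many sets. For fixed $0<\gamma<1$ and efficiently computable $M$ with $CN\le M\le2^{N^\gamma}$, solving the gap problem in time $2^{O(N^\gamma)}$ would solve 3-SAT in time $2^{s^{\gamma+o(1)}}$.

### 2.1 Overview

The reduction of [CNN11] falls short of Theorem 1 in two places. A Hadamard matrix yields only order $\sqrt N$, and a hard set splitting instance guarantees only a small fraction of unbalanced clauses.

Section 3 addresses the first loss. We construct about $re^L$ sign vectors in dimension $r$ such that every $z\in[-1,1]^r$ of norm $\Omega(\sqrt r)$ has inner product nearly $\sqrt{2L}\,\|z\|_2$, or more, with one of them.

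Section 4 addresses the second. We build a linear system that either has a $\pm1$ solution or has only short approximate solutions in the cube. Each variable is replaced by two groups of elements, intended to receive opposite colors. In the unsatisfiable case, a coloring either violates the system badly or gives the two groups of most variables nearly the same average. In the latter event, a typical matching between the groups is almost as unbalanced as it would be under a random coloring.

### 2.2 Label Cover and Expanders

A LABEL COVER instance consists of a bipartite graph $(\mathcal U,\mathcal V,E)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. We use the following theorem of Bafna, Minzer and Vyas.

**Fact 1** ([BMV24, Theorem 1.2]). *For every $\delta>0$ there is a polynomial-time reduction from 3-CNF formulas of size $s$ to Label Cover instances of size at most $s(\log s)^{O_\delta(1)}$, with alphabets of size $O_\delta(1)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\delta$ fraction of the edges.*

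The quasi-linear size is used only for the upper bound on $N$ in Theorem 2. The next fact follows by taking powers of explicit constant-degree expanders (see [HLW06] and [Din07, Section 2]).

**Fact 2.** *There is an absolute constant $c_0$ such that, for all $m\ge1$ and $0<\lambda\le1/2$, one can construct in time $\mathrm{poly}(m,1/\lambda)$ a regular multigraph $G(m,\lambda)$ on $[m]$, of degree at most $\lambda^{-c_0}$, with the following property. If $Pf(v)$ is the average of $f$ over the neighbors of $v$, then for every $f:[m]\to\mathbb R$,*
$$\mathbb E_v\bigl(Pf(v)-\mathbb Ef\bigr)^2\le\lambda^2\operatorname{Var}f .$$

In particular, for a random vertex $v$ and a random neighbor $v'$,
$$\mathbb E\bigl(f(v)-f(v')\bigr)^2\ge2(1-\lambda)\operatorname{Var}f\ge\operatorname{Var}f.\tag{1}$$

## 3 Explicit Extremal Set Systems

The following family takes the place of the Hadamard matrix.

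**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C$ such that, for all integers $r,L$ with $C\le L\le r/C$, one can construct deterministically, in time $(re^L)^{O_\varepsilon(1)}$, a set $W=-W\subseteq\{-1,1\}^r$ with $|W|\le re^{(1+\varepsilon)L}$ and*
$$\max_{w\in W}\langle w,z\rangle\ge\sqrt{2L}\,\bigl(\|z\|_2-\varepsilon\sqrt r\bigr)\qquad\text{for all }z\in[-1,1]^r .$$

We first prove a lower bound on tail probabilities, using Cramér's change of measure.

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be independent symmetric random variables with $|\xi_b|\le B$, and put $V=\sum_b\min(1,\mathbb E\xi_b^2)$. If $0<\delta\le1/2$, $L>0$ and $V\ge32L/\delta^2$, then*
$$\Pr\Bigl[\sum_b\xi_b\ge(1-\delta)\sqrt{2LV}-2B\sqrt k\Bigr]\ge\tfrac34\,e^{-L-2B\sqrt k}.$$

**Proof:** Let $S=\sum_b\xi_b$ and $\Lambda(\theta)=\ln\mathbb Ee^{\theta S}$. By symmetry, $\mathbb Ee^{\theta\xi_b}\ge1+\frac{\theta^2}2\min(1,\mathbb E\xi_b^2)$. Since $\ln(1+a)\ge(1-a)a$ for $a\ge0$,
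$$\Lambda(\theta)\ge(1-\delta)\theta^2V/2\qquad(0\le\theta\le\delta).$$
The function $I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$ is continuous, vanishes at $0$, and is nonnegative by convexity of $\Lambda$. Fix the largest $\theta\in(0,\delta]$ with $I(\theta)\le L$. If $\theta<\delta$, then $I(\theta)=L$, and
$$\Lambda'(\theta)\ge\frac L\theta+\frac{(1-\delta)\theta V}2\ge(1-\delta)\sqrt{2LV}.$$
If $\theta=\delta$, then $\Lambda'(\theta)\ge\Lambda(\theta)/\theta\ge\delta V/4\ge\sqrt{2LV}$.

Consider the measure with density $e^{\theta S-\Lambda(\theta)}$. Under it the $\xi_b$ remain independent, and $S$ has mean $\Lambda'(\theta)$ and variance at most $kB^2$. So it gives probability at least $3/4$ to the event $|S-\Lambda'(\theta)|\le2B\sqrt k$. On this event the density is at most $e^{I(\theta)+2B\sqrt k}\le e^{L+2B\sqrt k}$, and the lemma follows. □

**Proof of Theorem 3:** Let $\delta\le\varepsilon^2/64$ be the reciprocal of an integer, and let $\Gamma=32/\delta^3$. We choose an integer $B$ large in terms of $\delta$, and then $C$ large in terms of $B$.

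Let $m$ be the largest power of two not exceeding $r/(\Gamma L)$, and let $k=\lceil r/m\rceil$. Then $\Gamma L\le k\le2\Gamma L$ and $r\le km\le2r$. Our choices of $B$ and $C$ can therefore ensure that
$$B\ge64,\qquad14/\sqrt B<\delta,\qquad k/B\le\delta L,\qquad k\ge B,\qquad2B\sqrt k\le\delta L.\tag{2}$$

Let $h_1,\dots,h_m$ be the rows of the Sylvester Hadamard matrix of order $m$. A *word* assigns to each block $b\in[k]$ an index $t_b\in[m]$ and a sign $\sigma_b$. It represents the first $r$ coordinates of the vector $(\sigma_1h_{t_1},\dots,\sigma_kh_{t_k})$.

*The construction.* For every *center* $v\in[m]$ we list two kinds of *base words*.

Base words of the first kind have all signs $+1$. One of them has $t_b=v$ for every $b$. To obtain the others, choose $\beta\in\{B,2B,4B,\dots\}$ with $\beta<k$, and a set $J$ of $\lceil k/\beta\rceil$ blocks. For each $b\in J$ choose a neighbor $t_b$ of $v$ in $G(m,\beta^{-2})$, and for $b\notin J$ put $t_b=v$. We list the words arising from all such choices.

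For the second kind, let $Q\le B^{2c_0}$ be the degree of $G=G(m,B^{-2})$. A *table* is a $k\times Q$ array $a$ of integer multiples of $1/B$ in $[-B,B]$. Put
$$V(a)=\sum_b\min\Bigl(1,\frac1Q\sum_qa_{b,q}^2\Bigr).$$
A string $(q_b,\sigma_b)_{b\le k}\in([Q]\times\{-1,1\})^k$ *serves* $a$ if
$$\sum_b\sigma_ba_{b,q_b}\ge(1-\delta)\sqrt{2LV(a)}-\delta L.\tag{3}$$
Since $\delta k\ge32L/\delta^2$, Lemma 1 shows that every table with $V(a)\ge\delta k$ is served by at least a fraction $p=\frac34e^{-(1+\delta)L}$ of all strings.

There are at most $(2B^2+1)^{kQ}$ such tables. Repeatedly select a string that serves the largest number of those not yet served. After at most $1+p^{-1}kQ\ln(2B^2+1)$ selections, all are served. The numbers of tables and strings are both $e^{O_\varepsilon(L)}$, so this takes time $e^{O_\varepsilon(L)}$. Each selected string gives a base word with center $v$: its signs are the $\sigma_b$, and $t_b$ is the $q_b$-th neighbor of $v$ in $G$.

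Let $W$ consist of the vectors obtained from a base word by changing at most $2k/B$ signs, together with their negatives.

*The size of $W$.* For fixed $v$ and $\beta$ there are at most $(e\beta^{2c_0+1})^{2k/\beta}$ base words of the first kind. There are at most $(eB/2)^{2k/B}$ ways to change signs. Both quantities are $\exp(O(\Gamma L\ln B/B))$, which is at most $e^{\delta L}$ for large $B$. There are at most $k$ values of $\beta$. Hence, for large $C$,
$$|W|\le m\cdot O_\varepsilon(L)\cdot e^{(1+2\delta)L}\le re^{(1+\varepsilon)L}.$$
The running time is as claimed.

*The inner products.* Pad $z$ with zeros and cut it into blocks $z_1,\dots,z_k\in[-1,1]^m$. Put $u_b(t)=\langle h_t,z_b\rangle/\sqrt m$. By orthogonality, for uniform $t$,
$$\mathbb Eu_b^2=\|z_b\|_2^2/m\le1,\qquad Z:=\sum_b\mathbb Eu_b^2=\|z\|_2^2/m\le k.$$
Call $\sum_b\sigma_bu_b(t_b)$ the *value* of a word. Its inner product with $z$ is $\sqrt m$ times its value. As $km\le2r$, it suffices to find a word in $W$ of value at least
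$$\sqrt{2L}\,\bigl(\sqrt Z-\tfrac\varepsilon2\sqrt k\bigr).\tag{4}$$
A value of $k$ is always enough, since $2L\le k$. We will use the following observation.

> $(*)$ If a base word has a set $J$ of at most $2k/B$ blocks with $\sum_{b\in J}|u_b(t_b)|\ge k$, then some word in $W$ has value at least $k$.

To see this, change the signs on $J$ once so that all these terms are nonnegative, and once so that all are nonpositive. The two values differ by at least $2k$. One of them has absolute value at least $k$, and $W=-W$.

*Case 1: $\sum_b\mathbb E[u_b^2\,\mathbf 1_{|u_b|\ge B}]\ge\delta k$.*

If $|u_b(v)|\ge k$ for some $b$ and $v$, apply $(*)$ to the constant word with center $v$. Otherwise, put $p_b(\beta)=\Pr[|u_b|\ge\beta]$, and note that $p_b(\beta)\le\beta^{-2}$. Summing over the values of $\beta$ used in the construction gives
$$\delta k\le\sum_\beta4\beta^2\sum_bp_b(\beta).$$
Since $\sum_\beta4\beta^{-1/2}\le14/\sqrt B<\delta$, some $\beta$ satisfies $\sum_bp_b(\beta)\ge k\beta^{-5/2}$.

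Call $b$ *rich* if $p_b(\beta)\ge\beta^{-3}$. The other blocks contribute at most $\frac12k\beta^{-5/2}$ to the last sum, and each rich block contributes at most $\beta^{-2}$. So there are at least $k/(2\sqrt\beta)\ge4k/\beta$ rich blocks.

For a rich $b$, apply Fact 2 in $G(m,\beta^{-2})$ to the indicator of $\{t:|u_b(t)|\ge\beta\}$. The fraction of centers with no neighbor in this set is at most $\beta^{-4}/p_b(\beta)\le1/2$. Some center therefore has such a neighbor for at least $2k/\beta\ge\lceil k/\beta\rceil$ blocks. Now $(*)$ applies to a base word of the first kind.

*Case 2: $\sum_b\mathbb E[u_b^2\,\mathbf 1_{|u_b|\ge B}]<\delta k$.*

Let $\bar u_b(t)=0$ if $|u_b(t)|\ge B$. Otherwise let $\bar u_b(t)$ be $u_b(t)$ rounded toward zero to a multiple of $1/B$. Put $e_b=\mathbb E\bar u_b^2\le1$. Rounding lowers $u_b^2$ by at most $2|u_b|/B$, so
$$\sum_be_b\ge Z-\delta k-2k/B .$$
Since $\mathbb E\bar u_b^4\le B^2$, Fact 2 for $G$ gives $\mathbb E_v|P(\bar u_b^2)(v)-e_b|\le1/B$. Fix a center $v$ with $\sum_b|P(\bar u_b^2)(v)-e_b|\le k/B$. Let $a_{b,q}$ be the value of $\bar u_b$ at the $q$-th neighbor of $v$. Then $a$ is a table, and $V=V(a)$ satisfies
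$$Z-3\delta k\le V\le k.$$

If $V<\delta k$, then (4) is negative, and we are done because $W=-W$. Otherwise some selected string serves $a$. Take its base word with center $v$, and let $J=\{b:|u_b(t_b)|\ge B\}$.

If $|J|\ge k/B$, apply $(*)$ to $\lceil k/B\rceil$ blocks of $J$. If $|J|<k/B$, change the signs on $J$ to make those terms nonnegative. By (3) and (2), the resulting word has value at least
$$(1-\delta)\sqrt{2LV}-\delta L-k/B\ \ge\ \sqrt{2L}\,\bigl(\sqrt V-2\delta\sqrt k\bigr)\ \ge\ \sqrt{2L}\,\bigl(\sqrt Z-4\sqrt{\delta k}\bigr).$$
This is at least (4), because $4\sqrt\delta\le\varepsilon/2$. □

## 4 Proof of Theorem 2

### 4.1 A Linear System

**Lemma 2.** *For every $\varepsilon>0$ there are constants $\eta>0$ and $D\in\mathbb N$, and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ of size $s$ to a matrix $\Phi$ with entries in $\{0,\pm1\}$, with the following properties. The matrix has $n$ columns, where $s\le n\le s(\log s)^{O_\varepsilon(1)}$. Each row has between two and four nonzero entries, and each column has at most $D$. Moreover:*

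**(1)** *if $\varphi$ is satisfiable, then $\Phi y=0$ for some $y\in\{-1,1\}^n$;*

**(2)** *if $\varphi$ is unsatisfiable, then every $y\in[-1,1]^n$ has $\|\Phi y\|_2^2>\eta n$ or $\|y\|_2^2\le\varepsilon n$.*

**Proof:** Apply Fact 1 with $\delta=\varepsilon/20$. By taking disjoint copies, assume $|E|\ge s$. Let $R=\lceil2^{|\Sigma|}/\delta\rceil$. For each edge $e$, introduce variables
$$f_e(\omega)\quad(\omega\in\{-1,1\}^\Sigma),\qquad g_{e,\tau}(\omega)\quad(\omega\in\{-1,1\}^{\Sigma'},\ \tau\in[R]).$$
The $f$-variables make up at most a $\delta$ fraction of all variables. Write $\omega^i$ for $\omega$ with coordinate $i$ flipped. The rows of $\Phi$ express the following equations, for all arguments $\omega$.

(a) $f_e(\omega)+f_e(-\omega)=0$, and $f_e(\omega)-f_e(\omega^i)-f_e(\omega^j)+f_e(\omega^{ij})=0$ for $i\ne j$.

(b) $g_{e,\tau}(\omega)-f_e(\omega\circ\pi_e)=0$.

(c) Place a graph $G(\deg u,1/2)$ on the set of edges at each $u\in\mathcal U$, and require $f_e(\omega)-f_{e'}(\omega)=0$ for distinct adjacent $e,e'$. Do the same at each $v\in\mathcal V$ with $g_{e,1}$ and $g_{e',1}$.

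The size and sparsity claims are immediate. If a labeling $\ell$ satisfies all edges, then setting $f_e(\omega)=\omega_{\ell(u)}$ and $g_{e,\tau}(\omega)=\omega_{\ell(v)}$ for $e=(u,v)$ gives a $\pm1$ solution.

Now let $\varphi$ be unsatisfiable, and suppose $y\in[-1,1]^n$ has $\|\Phi y\|_2^2\le\eta n$. Let $f_u$ be the average of $f_e$ over the edges at $u$, and let $g_v$ be the average of $g_{e,1}$ over the edges at $v$. Let $\omega\mapsto\langle a_u,\omega\rangle$ be the orthogonal projection of $f_u$ onto the homogeneous linear functions. For $e=(u,v)$ put
$$b_e(j)=\sum_{i:\,\pi_e(i)=j}a_u(i),$$
so that $\langle a_u,\omega\circ\pi_e\rangle=\langle b_e,\omega\rangle$. Let $\Delta_e$ be the largest, over all $\omega$ and $\tau$, of the quantities
$$|f_u(\omega)-\langle a_u,\omega\rangle|,\qquad|g_{e,\tau}(\omega)-\langle b_e,\omega\rangle|,\qquad|g_v(\omega)-\langle b_e,\omega\rangle|.$$

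The solutions of (a) are exactly the homogeneous linear functions. As the dimension is constant, the distance from $f_e$ to this subspace is at most a constant times the norm of its residual in (a). By (c) and (1), the means over $e$ of $\|f_e-f_u\|_2^2$ and $\|g_{e,1}-g_v\|_2^2$ are $O_\varepsilon(\eta)$. Combining these bounds with (b) and the triangle inequality gives $\mathbb E_e\Delta_e^2=O_\varepsilon(\eta)$. Call $e$ *good* if $\Delta_e\le\delta$. We fix $\eta$ so small that all but a $\delta$ fraction of the edges must be good.

Label $v$ by a symbol $j_v$ that maximizes $|\mathbb E_\omega\,g_v(\omega)\omega_j|$. Label $u$ by $i$ with probability $|a_u(i)|/\|a_u\|_1$, or arbitrarily if $a_u=0$. Let $p_e$ be the probability that $e$ is satisfied. By Fact 1, $\mathbb E_ep_e\le\delta$.

For a good edge,
$$\|b_e\|_1\le\|a_u\|_1=\max_\omega\langle a_u,\omega\rangle\le1+\delta\le2.$$
Also $\mathbb E_\omega\,g_v(\omega)\omega_j$ is within $\delta$ of $b_e(j)$ for every $j$. It follows that
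$$2p_e\ge|b_e(j_v)|\ge\|b_e\|_\infty-2\delta,$$
and so
$$\mathbb E_\omega\,g_{e,\tau}(\omega)^2\le2\|b_e\|_2^2+2\delta^2\le4\|b_e\|_\infty+2\delta^2\le8p_e+10\delta.$$
Average this over $e$. The edges that are not good add at most $\delta$, and the $f$-variables add at most another $\delta$. Thus $\|y\|_2^2\le20\delta n=\varepsilon n$. □

### 4.2 Layers of Disjoint Clauses

Given $\Phi$ from Lemma 2 and a positive integer $K$, take the ground set
$$X=[n]\times\{-1,1\}\times\mathbb Z_K,\qquad N=|X|=2Kn.$$
We define two kinds of subsets of $X$, called *clauses*. Equation $j$, that is, row $j$ of $\Phi$, gives two disjoint clauses of size at most $4K$:
$$C_j^\pm=\{(i,\sigma,a):\Phi_{ji}=\pm\sigma\}.$$
Each $i\in[n]$ and $d,a\in\mathbb Z_K$ give a *pair*
$$P_{i,d,a}=\{(i,1,a),\,(i,-1,a+d)\}.$$
If $y\in\{-1,1\}^n$ and $\Phi y=0$, then the *intended coloring* $x_{(i,\sigma,a)}=\sigma y_i$ sums to zero on every clause. It therefore sums to zero on every disjoint union of clauses.

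For an arbitrary $x\in[-1,1]^X$, let $x^{(i)}$ be its restriction to the $2K$ elements with first coordinate $i$. Let $\mu_i^\pm$ be the average of $x_{(i,\pm1,a)}$ over $a$, and define $y\in[-1,1]^n$ by $y_i=(\mu_i^+-\mu_i^-)/2$. Then
$$x(C_j^+)-x(C_j^-)=2K(\Phi y)_j,\tag{5}$$
$$\frac1K\sum_{d,a}x(P_{i,d,a})^2=\|x^{(i)}\|_2^2+2K\mu_i^+\mu_i^-\ \ge\ \|x^{(i)}\|_2^2-2Ky_i^2.\tag{6}$$

A *layer* is a list of pairwise disjoint clauses, which we identify with its incidence matrix $T$. For each $d\in\mathbb Z_K$, the $N/2$ pairs $P_{i,d,a}$ form a *pair layer*.

As in [CNN11], greedy coloring divides the equations into $c=4D$ classes, in each of which no two equations share a variable. A class has at most $n/2$ equations. Their clauses $C_j^\pm$, padded with empty clauses to exactly $n$, form an *equation layer*.

**Lemma 3.** *For every $x\in[-1,1]^X$, some equation layer has $\|Tx\|_2^2\ge2K^2\|\Phi y\|_2^2/c$, and some pair layer has $\|Tx\|_2^2\ge\|x\|_2^2-2K\|y\|_2^2$.*

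**Proof:** By (5), $x(C_j^+)^2+x(C_j^-)^2\ge2K^2(\Phi y)_j^2$. Sum over $j$ and average over the $c$ classes. For the second claim, sum (6) over $i$. □

### 4.3 The Composition

We now prove Theorem 2. Apply Lemma 2 with $\varepsilon^2/4$ in place of $\varepsilon$, and put $K=\lceil4c/\eta\rceil$. This determines $N$. We use Theorem 3 with an accuracy parameter
$$\varepsilon'\le\min\Bigl(\frac\varepsilon{10},\ \frac18\sqrt{2\eta/c}\Bigr).$$
Choose an integer $L$ with
$$(1-3\varepsilon')\ln(M/N)\le L\le(1-2\varepsilon')\ln(M/N).$$
If $C$ is large and $CN\le M\le2^{N/C}$, then such an $L$ exists, and Theorem 3 applies with both $r=n$ and $r=N/2$.

For each layer $T$, with $r$ clauses, construct $W\subseteq\{-1,1\}^r$. For every $w\in W$, put into $A$ the union $S_w$ of those clauses of $T$ at which $w$ equals $1$. For large $C$, the number of sets is at most
$$(K+c)Ne^{(1+\varepsilon')L}\le(K+c)N(M/N)^{1-\varepsilon'}\le M.$$
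Repeat sets until there are exactly $M$. The construction takes time $M^{O_\varepsilon(1)}$. If $\varphi$ is satisfiable, the intended coloring shows that $D_\infty(A)=0$.

Suppose that $\varphi$ is unsatisfiable, and let $x\in[-1,1]^X$. Consider a layer $T$ with $r$ clauses of size at most $\kappa$. Then $Tx/\kappa\in[-1,1]^r$ and $x(S_w)-x(S_{-w})=\langle w,Tx\rangle$. Theorem 3 therefore gives
$$\|Ax\|_\infty\ge\sqrt{L/2}\,\bigl(\|Tx\|_2-\varepsilon'\kappa\sqrt r\bigr).\tag{7}$$

If $\|\Phi y\|_2^2>\eta n$, use the equation layer from Lemma 3. The expression in parentheses in (7) is at least
$$K\sqrt{2\eta n/c}-4\varepsilon'K\sqrt n\ \ge\ K\sqrt{\eta n/(2c)}\ \ge\ \sqrt N\ \ge\ \|x\|_2 .$$
Otherwise $\|y\|_2^2\le\varepsilon^2n/4$, and the pair layer from Lemma 3 has $\|Tx\|_2^2\ge\|x\|_2^2-\varepsilon^2N/4$. For this layer $\kappa\sqrt r\le2\sqrt N$. In both cases,
$$\|Ax\|_\infty\ge\sqrt{L/2}\,\bigl(\|x\|_2-(\varepsilon/2+2\varepsilon')\sqrt N\bigr).$$
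Finally, $\sqrt L\ge(1-3\varepsilon')\sqrt{\ln(M/N)}$, $\|x\|_2\le\sqrt N$ and $\varepsilon/2+5\varepsilon'\le\varepsilon$. These inequalities give part (2) of Theorem 2. □

## 5 Set Systems with Linearly Many Sets

The clauses of Section 4.2 yield two further results in the range $M=O(N)$ studied in [CNN11].

### 5.1 Most Sets Are Unbalanced

Let $\zeta$ denote a standard normal random variable.

**Theorem 4.** *For every $\varepsilon>0$ there is a randomized polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a system of $M=\lceil4/\varepsilon^2\rceil N$ sets on $N$ elements, such that:*

**(1)** *if $\varphi$ is satisfiable, the system always has discrepancy zero;*

**(2)** *if $\varphi$ is unsatisfiable, then with probability at least $1-2^{-N}$, for every coloring $x$ and every $t\ge0$,*
$$\frac1M\Bigl|\Bigl\{j:|x(S_j)|\ge\tfrac t2\sqrt N\Bigr\}\Bigr|\ \ge\ \Pr[|\zeta|\ge t]-\varepsilon.$$

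Taking $t=\varepsilon$ in (2), every coloring leaves all but a $2\varepsilon$ fraction of the sets with imbalance at least $\varepsilon\sqrt N/2$. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm can guarantee imbalance $o(\sqrt N)$ on even one percent of the sets, given $O(N)$ sets of discrepancy zero.

The bound in (2) is optimal for each fixed $t$. For even $N$, take a uniformly random coloring with sum zero. Then $x(S)$ has mean zero and variance
$$\frac{|S|(N-|S|)}{N-1}\le\Bigl(\frac14+o(1)\Bigr)N.\tag{8}$$
By the normal approximation to the hypergeometric distribution, in any set system the expected fraction of sets with imbalance at least $t\sqrt N/2$ is at most $\Pr[|\zeta|\ge t]+o(1)$.

**Proof of Theorem 4:** Apply Lemma 2 with $\delta=\varepsilon/10$ in place of $\varepsilon$. Choose powers of two $\rho\le\delta/(8D)$ and $K\ge1/(\rho\eta)$. The $M$ sets are independent copies of the following random subset $S$ of $X$.

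1. Mark each equation independently with probability $\rho$. *Keep* a marked equation if it shares no variable with another marked equation. Call a variable *free* if it occurs in no kept equation.
2. Choose independent uniform shifts $d_i\in\mathbb Z_K$ for $i\in[n]$.
3. Using independent fair coins, put one of $C_j^+,C_j^-$ into $S$ for each kept $j$, and decide whether to put $P_{i,d_i,a}$ into $S$ for each free $i$ and each $a$.

The set $S$ is a disjoint union of clauses, which proves (1).

Let $\varphi$ be unsatisfiable, and fix a coloring $x$. The clauses considered in step 3 partition $X$. Condition on steps 1 and 2. By (5),
$$x(S)=\tfrac12x(X)+\sum_{j\text{ kept}}\pm K(\Phi y)_j+\sum_{i\text{ free}}\sum_a\pm\tfrac12x(P_{i,d_i,a}),$$
where the signs are independent and uniform, and each signed term has absolute value at most $4K$. Let $V$ be the conditional variance of $x(S)$.

An equation is kept with probability at least $\rho(1-4D\rho)\ge\rho/2$. A variable is free with probability at least $1-\delta$. By (6),
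$$\mathbb EV\ge\frac\rho2K^2\|\Phi y\|_2^2+\frac{1-\delta}4\bigl(N-2K\|y\|_2^2\bigr).$$
Both terms are nonnegative. By Lemma 2, either the first is at least $N/4$ or the second is at least $(1-2\delta)N/4$.

The quantity $V$ depends on $O_\varepsilon(N)$ independent marks and shifts, and changing one of them changes $V$ by $O_\varepsilon(1)$. The bounded differences inequality gives $V\ge(1-3\delta)N/4$ with probability $1-o(1)$, uniformly in $x$.

On this event, the Berry–Esseen theorem shows that the conditional distribution function of $x(S)$ is uniformly within $O(K/\sqrt N)$ of that of $\frac12x(X)+\sqrt V\zeta$. Shifting a centered normal variable can only increase its two-sided tail. Hence, for large $N$ and all $t\ge0$,
$$\Pr\bigl[|x(S)|\ge\tfrac t2\sqrt N\bigr]\ge\Pr\bigl[\sqrt{1-3\delta}\,|\zeta|\ge t\bigr]-o(1)\ge\Pr[|\zeta|\ge t]-\varepsilon/2.$$
The last step uses $(1-3\delta)^{-1/2}\le1+3\delta$ and the fact that $t$ times the density of $|\zeta|$ at $t$ is at most $1$.

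By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], the empirical distribution function of $M$ independent samples is uniformly within $\varepsilon/2$ of the true one, except with probability at most $2e^{-M\varepsilon^2/2}\le2e^{-2N}$. A union bound over the $2^N$ colorings proves (2). □

### 5.2 Square Set Systems

By (8), every $N\times N$ 0-1 matrix has $D_2^2(A)\le(1/4+o(1))N^2$; for odd $N$, first add an unused element. The next result is therefore the sharp form of [CNN11, Theorem 2] for $M=N$.

**Theorem 5.** *For every $0<\varepsilon<1/4$, given an $N\times N$ 0-1 matrix $A$, it is NP-hard to distinguish* **(1)** *$D_2^2(A)=0$ from* **(2)** *$D_2^2(A)\ge(1/4-\varepsilon)N^2$. In case (2), $D_\infty(A)\ge(1/2-2\varepsilon)\sqrt N$.*

**Proof:** Apply Lemma 2 with a small parameter $\delta$. Let $R=\lceil2c/\eta\rceil$, and let $K\ge cR/\delta$ be a constant power of two.

Paley [Pal33] constructs a Hadamard matrix of order $q+1$ for each prime $q\equiv3\pmod4$. By the prime number theorem for progressions, for large $n$ we can thus find one of order $n'$ with $n<n'\le(1+\delta)n$. Negate rows so that one column is all ones, and let $H$ consist of $n$ other columns. Then $H^TH=n'I$, and each column of $H$ sums to zero.

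Let $g$ be the vector indexed by $\{-1,1\}\times\mathbb Z_K$ with $g_{(\sigma,a)}=\sigma$. It is a row of a suitably indexed Sylvester matrix of order $2K$. Delete this row to obtain $H'$, so that $H'^TH'=2KI-gg^T$.

For every row $h$ of $H\otimes H'$, take the set $S_h\subseteq X$ on which $h$ equals $1$. Then $x(S_h)=(x(X)+\langle h,x\rangle)/2$, which vanishes for an intended coloring. The rows $h$ sum to zero, so every coloring satisfies
$$\sum_hx(S_h)^2\ge\tfrac14\|(H\otimes H')x\|_2^2=K^2n'\bigl(n-\|y\|_2^2\bigr).\tag{9}$$

Next, for every equation layer $T$ and every row of $H$, take $R$ copies of the union of the clauses of $T$ at which that row equals $1$. These sets also have sum zero under an intended coloring. By the same calculation, the sets from $T$ have total squared imbalance at least $Rn'\|Tx\|_2^2/4$.

Suppose $\varphi$ is unsatisfiable. If $\|\Phi y\|_2^2>\eta n$, then by Lemma 3 the last quantity is at least $K^2n^2$ for some layer. Otherwise (9) is at least $(1-\delta)K^2n^2$.

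The number of sets is $(2K-1+cR)n'$, which lies between $2Kn$ and $2Kn(1+\delta)^2$. Add unused elements until the number $N$ of elements equals the number of sets. In the unsatisfiable case,
$$D_2^2(A)\ge(1-\delta)(1+\delta)^{-4}N^2/4,$$
which suffices for small $\delta$. The claim about $D_\infty$ follows from $D_\infty(A)^2\ge D_2^2(A)/N$. □

## A The Matching Upper Bound

We include the following bound to show that Theorem 1 is sharp. The argument is a version of the walk of Lovett and Meka [LM15] in which we keep track of the leading constant.

**Lemma 4.** *For every $\varepsilon>0$ there is a $C$ such that every $M\times N$ 0-1 matrix with $M\ge CN$ has $D_\infty(A)\le(1+\varepsilon)\sqrt{(N/2)\ln(M/N)}$.*

**Proof:** We use a standard consequence of [Spe85] and [LSV86], made constructive in [LM15]. If $x\in[-1,1]^N$ has at most $\nu\le M$ coordinates different from $\pm1$, then some coloring $x'$ satisfies
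$$\|A(x'-x)\|_\infty=O\bigl(\sqrt{\nu\ln(2M/\nu)}\bigr).\tag{10}$$

Fix a small $\delta\le1/4$. Put $\alpha=M/N$, $\gamma=\delta/N$ and
$$\tau=\sqrt{2(1+\delta)(1+2\delta)N\ln\alpha}.$$
If $\tau\ge2N$, the trivial bound $D_\infty(A)\le N\le\tau/2$ suffices. So assume $\tau<2N$, which for large $C$ forces $N\ge4/\delta^2$. Let $a_j\in\{-1,1\}^N$ be row $j$ of $A$ with its zeros replaced by $-1$.

Start at $x=0$, and at each step let
$$F=\{i:|x_i|\le1-\gamma\},\qquad R=\{j:|\langle a_j,x\rangle|\ge\tau\}.$$
Stop if $|F|<\delta N$ or $|R|>\delta^2N/2$. Otherwise consider the subspace of vectors that are supported on $F$ and orthogonal to $x$, to the all-ones vector, and to every $a_j$ with $j\in R$. Its dimension is at least $|F|-\delta^2N\ge(1-\delta)|F|$. Choose a uniformly random vector $v$ from an orthonormal basis of this subspace, and add $\pm\gamma v$ to $x$ with a random sign.

The point stays in the cube, and $\|x\|_2^2$ grows by $\gamma^2$ at each step. Hence there are at most $N/\gamma^2$ steps. Each $\langle a_j,x\rangle$ is a martingale with increments at most $\gamma\sqrt N$ in absolute value. By Bessel's inequality, each increment has conditional variance at most $\gamma^2/(1-\delta)$. Freedman's inequality [Fre75] bounds the probability that $j$ ever enters $R$ by
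$$2\exp\Bigl(-\frac{\tau^2}{2\bigl(N/(1-\delta)+\gamma\sqrt N\,\tau/3\bigr)}\Bigr)\le2\exp\Bigl(-\frac{\tau^2}{2(1+2\delta)N}\Bigr)=2\alpha^{-1-\delta}.$$
The expected final size of $R$ is thus at most $2N\alpha^{-\delta}$. For large $C$, the walk therefore ends with $|F|<\delta N$ with probability at least $1/2$.

At that time $\sum_ix_i=0$ and $|\langle a_j,x\rangle|\le\tau+1$ for all $j$, so $\|Ax\|_\infty\le(\tau+1)/2$. Rounding the coordinates outside $F$ to the nearest sign changes each row sum by at most $1$. Round the others using (10) with $\nu=\delta N$. For $\alpha\ge2/\delta$, this gives
$$D_\infty(A)\le\bigl(1+O(\sqrt\delta)\bigr)\sqrt{(N/2)\ln\alpha},$$
and the lemma follows by taking $\delta$ small. □
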